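# The Complexity of KL-Regularized Nash Equilibria: Restarted Fictitious Play Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for offline learning in KL-regularized general-sum games rest on an oracle that computes a regularized Nash equilibrium. We determine what this oracle costs. With $m$ players and regularization weight $1/\eta$, the cost is governed by $\kappa=m\eta^2$. In every game, $T$ rounds of stochastic fictitious play end within KL divergence $\kappa/T$ of **any prescribed equilibrium**, stable or not, with probability at least $\frac14(e^2T)^{-\kappa/4}$. Restarting the dynamics therefore finds an $\varepsilon$-equilibrium in time $(2m(1+\eta)/\varepsilon)^{O(1+\kappa)}$, whatever the number of actions. We prove a matching $2^{\tilde\Omega(\kappa)}$ lower bound jointly in $m$ and $\eta$. It is unconditional for $\eta\le1$ and otherwise assumes the Exponential Time Hypothesis for PPAD. Because the dynamics reach every equilibrium, they can also find the one that an offline dataset covers. This gives an $\tilde O(m\eta C^\star/n)$ statistical rate under classical unilateral concentrability, with no $e^{\eta m}$ factor.

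## 1 Introduction

KL regularization toward a reference policy is a standard part of multi-agent reinforcement learning and language-model alignment. Its solution concept is the regularized Nash equilibrium (NE). With uniform references, this is the logit quantal response equilibrium of McKelvey and Palfrey (1995).

Chen and Zhang (2026a) showed that this equilibrium can be learned from $n$ offline samples at rate $\tilde O(e^{\eta m}/n)$. Their algorithm, GANE, assumes an exact equilibrium oracle. Citing the PPAD-hardness of Nash equilibria, they also give a tractable mirror descent method, GAMD. Its guarantee is only for coarse correlated equilibria, at rate $\tilde O(1/\sqrt n)$.

The classical hardness results concern unregularized games, that is, $\eta=\infty$. Very strong regularization makes the problem easy, since the response map becomes a contraction. This leaves a basic question: *as $m$ and $\eta$ grow, how hard is it to find a regularized NE, and can a simple learning rule find one at that cost?*

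We answer both parts, up to polylogarithmic factors in the exponent. The learning rule is GAMD with each expectation replaced by one sampled action, which is classical stochastic fictitious play. A single run may cycle or be repelled by the equilibrium. We show that the probability of a successful run nevertheless decays only polynomially in its length. Our contributions are the following.

1. **Every equilibrium is reachable.** A run of length $T$ approaches any given equilibrium with probability at least $\frac14(e^2T)^{-\kappa/4}$ (Theorem 3.2). Restarts give an algorithm whose cost does not depend on the number of actions (Theorem 3.3).
2. **The exponent $m\eta^2$ is optimal.** The complexity is $2^{\tilde\Theta(\kappa)}$ throughout the range from two nearly rational players to many strongly regularized ones (Theorem 4.1).
3. **A tractability threshold.** Explicit games of size $\ell$ can be solved in time $(2+\kappa)^{O(1+\kappa)}\mathrm{poly}(\ell/\varepsilon)$ (Theorem 3.4). For two players, polynomial time ends at $\eta=(\log\ell)^{1/2\pm o(1)}$.
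4. **Offline learning without an equilibrium oracle.** We attain the rate of GANE with an explicit algorithm. Selecting among equilibria then removes the exponential factor from the statistical rate (Theorem 5.1).

**Organization.** Section 2 defines the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 treats offline learning. Sections 6–8 cover related work, limitations and conclusions. Full proofs are in Appendix A.

| Paper | Equilibrium | Time for accuracy $\varepsilon$ |
|---|---|---|
| Lipton et al. (2003); Babichenko et al. (2017) | unregularized NE | $\exp(\tilde O(m\log^2\!A/\varepsilon^2))$ |
| Daskalakis et al. (2024) | weak smooth NE, constant smoothness | $\exp(\tilde O(m^2/\varepsilon^2))$ |
| Chen and Zhang (2026a) | regularized NE | oracle assumed |
| **This work, upper bound** | regularized NE | $(2m(1+\eta)/\varepsilon)^{O(1+m\eta^2)}$ |
| **This work, lower bound** | regularized NE | $2^{\tilde\Omega(m\eta^2)}$ at $\varepsilon=c(1+\eta)^{-4}$ |

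*Table 1: Computing product equilibria of arbitrary general-sum games with $A$ actions per player. The lower bound is conditional when $\eta>1$.*

## 2 Problem Formulation

Player $i\in[m]$ has a finite action set $\mathcal A_i$, a full-support reference distribution $\pi_i^{\rm ref}$, and a payoff $u_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. All profiles $\pi=\prod_i\pi_i$ are product distributions. For $f:\mathcal A\to\mathbb R$, let $f(\cdot,\pi_{-i})\in\mathbb R^{\mathcal A_i}$ be its expectation over the opponents of $i$. Throughout,
$$\kappa:=m\eta^2 .$$

### 2.1 KL-Regularized Objectives

Facing a payoff vector $q\in\mathbb R^{\mathcal A_i}$, player $i$ maximizes $\mathbb E_\nu q-\eta^{-1}\mathrm{KL}(\nu\|\pi_i^{\rm ref})$ over distributions $\nu$. The maximizer and the maximum are
$$\sigma_i(q)(a)\propto\pi_i^{\rm ref}(a)e^{\eta q(a)},\qquad \Phi_i(q)=\eta^{-1}\log\mathbb E_{\pi_i^{\rm ref}}e^{\eta q}.$$
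Any $\nu$ falls short of the maximum by exactly $\eta^{-1}\mathrm{KL}(\nu\|\sigma_i(q))$. For $q=(q_1,\dots,q_m)$ we write $\sigma(q)=\prod_i\sigma_i(q_i)$.

### 2.2 Target Equilibria

The exploitability of player $i$ under payoff $f$, and the total exploitability, are
$$\mathrm{Gap}_i^f(\pi)=\eta^{-1}\mathrm{KL}\big(\pi_i\,\|\,\sigma_i(f(\cdot,\pi_{-i}))\big),\qquad \mathrm{Gap}(\pi)=\sum_i\mathrm{Gap}_i^{u_i}(\pi).$$
This is the NE gap of Chen and Zhang (2026a) at one context. A regularized NE is a profile with zero gap, and one exists by Brouwer's theorem.

### 2.3 Computational Models

In the **oracle model**, evaluating $u_i(\boldsymbol a)$, sampling from $\pi_i^{\rm ref}$, and real arithmetic (including $\exp$ and $\log$) have unit cost. The output is a sampler for each $\pi_i$. This model allows very large action sets, such as the responses of a language model.

In the **explicit model**, the payoff tables, the references and $\eta$ are rational, with total encoding length $\ell$. We count bit operations. Every player has at least two actions, so $m\le\log_2\ell$.

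### 2.4 Offline Learning Model and Coverage

In the offline problem, a context $x\sim\rho$ from a countable set determines the references and the payoffs $r_i^\star(x,\cdot)$. For a policy $\pi$, let $\mathrm{Gap}_{\rm NE}(\pi)$ be the average over $x\sim\rho$ of its gap at $x$.

The learner sees $2n$ independent samples $(x,\boldsymbol a)\sim\mu$, where $n\geq2$ and $\mu$ has context marginal $\rho$. Rewards carry independent, zero-mean, 1-sub-Gaussian noise. Each $r_i^\star$ lies in a known finite class $\mathcal Q_i$ of $[0,1]$-valued functions, and $|\mathcal Q|=\max_i|\mathcal Q_i|$.

For a product policy $\nu$, define
$$C(\nu)=\max_i\ \sup_{\pi_i'}\left\|\frac{\rho\cdot(\pi_i'\times\nu_{-i})}{\mu}\right\|_\infty\ge1 .$$
The reference-anchored coefficient is $C_{\rm uni}=C(\pi^{\rm ref})$ (Chen and Zhang, 2026a,b). The classical coefficient is $C^\star=C(\pi^\star)$, where $\pi^\star$ is any one regularized NE (Cui and Du, 2022). Since $\pi_j^\star\le e^\eta\pi_j^{\rm ref}$, we have $C^\star\le e^{\eta(m-1)}C_{\rm uni}$.

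## 3 Reaching Every Nash Equilibrium

In the following rule, a player needs only its own payoff function and the actions it observes.

> **Algorithm 1: Stochastic fictitious play**
>
> 1. Set $q^{0}=0$, so that $\sigma(q^0)=\pi^{\rm ref}$.
> 2. For $t=1,\dots,T$, draw $\boldsymbol a^t\sim\sigma(q^{t-1})$ and set $q_i^{t}=\frac1t\sum_{s\le t}u_i(\cdot,\boldsymbol a^s_{-i})$ for every $i$.
> 3. Output $\hat\pi=\sigma(q^T)$, stored as the list $\boldsymbol a^1,\dots,\boldsymbol a^T$.

### 3.1 Best-Response Analysis

**Lemma 3.1 (Stability).**

(a) For every distribution $\nu$ on $\mathcal A_i$ and all $q,q'\in\mathbb R^{\mathcal A_i}$,
$$\mathrm{KL}(\nu\|\sigma_i(q'))\le2\,\mathrm{KL}(\nu\|\sigma_i(q))+\eta^2\|q-q'\|_\infty^2 .$$

(b) If $\pi^\star$ is a regularized NE, then every profile satisfies $\mathrm{Gap}(\pi)\le\frac{4+\kappa}{2\eta}\mathrm{KL}(\pi\|\pi^\star)$.

By part (a), every output of Algorithm 1 satisfies $\mathrm{Gap}_i^f(\hat\pi)\le\eta$ for every $[0,1]$-valued $f$.

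### 3.2 Computational Guarantees

**Theorem 3.2 (Reachability).** For every game, every regularized NE $\pi^\star$ and every $T\ge1$, the output of Algorithm 1 satisfies
$$\Pr\Big[\mathrm{KL}(\hat\pi\|\pi^\star)\le\frac{\kappa}{T}\Big]\ \ge\ \frac14\,(e^2T)^{-\kappa/4}.$$

**Theorem 3.3 (Oracle model).** Let $\varepsilon,\delta\in(0,1)$ and $T=\lceil(4+\kappa)m\eta/\varepsilon\rceil$. Run Algorithm 1 independently $\lceil4(e^2T)^{\kappa/4}\log(2/\delta)\rceil$ times, and keep the output with the smallest estimated gap. Its gap is at most $\varepsilon$ with probability at least $1-\delta$. The expected running time is
$$\big(2m(1+\eta)/\varepsilon\big)^{O(1+\kappa)}\,\log^{O(1)}(e/\delta).$$

The theorem also applies to unregularized games with $A$ actions per player. Take uniform references and $\eta=2\log A/\varepsilon$. Since $\Phi_i(q)\ge\max q-\eta^{-1}\log A$, a gap of $\varepsilon/2$ gives an ordinary $\varepsilon$-NE. Restarted fictitious play thus finds one in time $\exp(\tilde O(m\log^2\!A/\varepsilon^2))$, matching the enumeration algorithms in Table 1.

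For explicit games, a local refinement removes $\kappa$ from the exponent of $1/\varepsilon$.

**Theorem 3.4 (Explicit model).** For $\varepsilon\in(0,1)$, a randomized algorithm outputs a rational $q$ with $\mathrm{Gap}(\sigma(q))\le\varepsilon$ in expected time
$$\big((2+\kappa)\log(\ell/\varepsilon)\big)^{O(1+\kappa)}\,\mathrm{poly}(\ell)\ \le\ (2+\kappa)^{O(1+\kappa)}\,\mathrm{poly}(\ell/\varepsilon).$$
The polynomials have absolute degree. In particular, the time is $\mathrm{poly}(\ell/\varepsilon)$ whenever $\kappa=O(\log\ell/\log\log\ell)$.

### 3.3 Proof Sketch of Theorems 3.2 and 3.4

**A planted history.** Suppose the actions in Algorithm 1 were drawn independently from $\pi^\star$. The payoff estimates would be unbiased, with error of order $t^{-1/2}$, and the output would be close to $\pi^\star$.

**The cost of planting.** The logit response turns this error into a KL divergence of only $\kappa/(8t)$. By the chain rule, the planted and actual histories differ by about $(\kappa/8)\log T$ in KL divergence. An event that is likely under the planted law therefore has inverse-polynomial probability under the actual law.

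**High precision.** In a suitable inner product, the Jacobian of the response map has squared Hilbert–Schmidt norm at most $\kappa/4$. The map therefore contracts locally outside $\lceil\kappa\rceil$ directions. After a warm start from Algorithm 1, only $\lceil\kappa\rceil$ analytic equations remain.

## 4 Matching Lower Bounds

By *ETH for PPAD* we mean the hypothesis of Babichenko et al. (2016), taken for randomized algorithms: End-of-Line instances of size $N$ require time $2^{\tilde\Omega(N)}$. Algorithms below must succeed with probability $2/3$.

**Theorem 4.1.** There is a constant $c>0$ such that the following hold for finding a profile with gap at most $\varepsilon=c(1+\eta)^{-4}$.

(a) If $\eta\le1$ and $\kappa$ is sufficiently large, $2^{\Omega(\kappa)}$ payoff queries are necessary, even with two actions per player and uniform references.

(b) Assume ETH for PPAD. Fix any efficiently computable scaling $m=m(\kappa)$ with $2\le m\le\kappa^{O(1)}$. Then time $2^{\tilde\Omega(\kappa)}$ is necessary, even if the oracles are given as programs with size and expected running time $\mathrm{poly}(\kappa)$.

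(c) Assume ETH for PPAD, and let $\gamma>0$. There is no $\mathrm{poly}(\ell/\varepsilon)$-time algorithm for explicit two-player games with $\eta\le(\log\ell)^{1/2+\gamma}$.

In the setting of (b), Theorem 3.3 takes time $2^{O(\kappa\log\kappa)}$. So no algorithm improves on restarted fictitious play by more than a polylogarithmic factor in the exponent.

### 4.1 Proof Sketch of Theorem 4.1

We embed a hard two-action game with $N=\tilde\Theta(m\eta^2)$ players, which we call vertices.

When $\eta$ is small, a committee of about $\eta^{-2}$ players simulates one vertex by majority vote.

When $\eta$ is large, a pair of players simulates about $\eta^2$ vertices. Each player activates a sparse random subset of its vertices, and the activation probabilities encode the mixed strategies. Few adjacent vertices are active together, so payoffs can be clipped to a short range. A monotonicity argument shows that clipping creates no spurious equilibria.

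## 5 Offline Nash Learning at the Fast Rate

The **plug-in method** computes least-squares estimates $\hat r_i\in\mathcal Q_i$ from the first $n$ samples. At a context $x$, it applies Theorem 3.3 to $\hat r(x,\cdot)$, with accuracy $\min\{m\eta/n,1/2\}$ and failure probability $1/n$. It uses no pessimism.

If only one equilibrium is covered, the learner must also choose the right one. Theorem 3.2 provides a list containing a profile close to it, and Algorithm 2 selects from that list. Let $\iota=\log(em|\mathcal Q|/\delta)$, and let $L_i$ be player $i$'s summed squared loss on the first $n$ samples.

> **Algorithm 2: Offline equilibrium selection**
>
> 1. Set $\mathcal V_i=\{f\in\mathcal Q_i:L_i(f)\le\min_{\mathcal Q_i}L_i+4\iota\}$. Let $w_i^1$ be uniform on $\mathcal V_i$.
> 2. For $t=1,\dots,n$, call $\mathrm{Select}(x_{n+t},w^t)$ to obtain estimates $\hat g_i^t$. Update $w_i^{t+1}(f)\propto w_i^t(f)e^{\hat g_i^t(f)/\eta}$.
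> 3. Draw $t$ uniformly from $[n]$ and output the policy $x\mapsto\mathrm{Select}(x,w^t)$.
>
> **Select$(x,w)$:**
>
> 1. Set $T=\lceil(2+\kappa)n\rceil$. For each game in $\prod_i\mathcal V_i$, run Algorithm 1 at context $x$ a total of $\lceil4(e^2T)^{\kappa/4}\log(2n)\rceil$ times.
> 2. For every output $\pi$, player $i$ and $f\in\mathcal V_i$, compute an estimate $\hat g_i(f)\in[0,\eta]$ of $\mathrm{Gap}_i^{f(x,\cdot)}(\pi)$. Use accuracy $\eta/n$ and total failure probability $1/(2n)$.
> 3. Return the output that minimizes $\sum_i\langle w_i,\hat g_i\rangle$, together with its estimates.

In both methods, the random seed of the final policy is drawn once and stored. The result is a fixed product policy.

**Theorem 5.1.** With probability at least $1-\delta$ over the first $n$ samples, the following bounds hold. Expectations are over the remaining samples and the internal randomness.

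(a) The plug-in method satisfies $\mathbb E\,\mathrm{Gap}_{\rm NE}(\hat\pi)\le22\,m\eta\,e^{\eta(m-1)}C_{\rm uni}\,\iota/n$.

(b) Algorithm 2 satisfies $\mathbb E\,\mathrm{Gap}_{\rm NE}(\hat\pi)\le81\,m\eta\,C^\star\iota/n$.

After regression, the plug-in method takes expected time $(mn(\eta+\eta^{-1}))^{O(1+\kappa)}$ per context. Algorithm 2 takes an additional factor $\mathrm{poly}(\prod_i|\mathcal Q_i|)$.

Part (a) recovers the rate of GANE without its oracle. Part (b) is never worse up to a constant, and can be exponentially better. For example, suppose the data follow $\pi^\star$ except that one random player acts uniformly. Then $C^\star\le m\max_i|\mathcal A_i|$.

## 6 Related Work

**Offline learning in games.** Cui and Du (2022) and Zhang et al. (2023) obtain $1/\sqrt n$ rates in general-sum games by minimizing an upper confidence bound on the gap. Algorithm 2 combines their principle with exponential weights (Freund and Schapire, 1997). Fast regularized rates are known for zero-sum games (Zhang et al., 2026), and under reference coverage for $\alpha$-potential and general-sum games (Chen and Zhang, 2026a,b). The quadratic dependence of the gap on the regression error, and the distribution shift step in Theorem 5.1(a), come from Chen and Zhang (2026a).

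**Computing regularized equilibria.** Efficient methods are known for zero-sum and potential games (Cen et al., 2021, 2022), and after adding sufficient risk aversion (Mazumdar et al., 2024). The closest work for arbitrary games is Daskalakis et al. (2024). They replace the KL penalty by a hard density constraint and obtain running time independent of the number of actions. For their concept, inverse-polynomial accuracy is PPAD-hard already for two players and constant smoothness. Theorem 3.3 shows that the KL penalty behaves differently.

**Sampling from an equilibrium.** Lipton et al. (2003) and Babichenko et al. (2017) sample from an unknown equilibrium to prove that a sparse approximation exists, and then enumerate. Daskalakis and Papadimitriou (2009) use nonadaptive random guesses when the equilibrium is spread out. We share their starting point. The difference is that fictitious play uses earlier guesses to predict later ones, so the total cost is logarithmic in the number of samples. The calculation resembles redundancy bounds in universal coding (Rissanen, 1984).

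**Learning dynamics.** Stochastic fictitious play is due to Fudenberg and Kreps (1993). It converges in special classes of games (Hofbauer and Sandholm, 2002), but typically avoids unstable equilibria in the limit (Benaïm and Hirsch, 1999). This is consistent with Theorem 3.2, whose bound tends to zero with $T$. Restarting after a failed test is the idea of regret testing (Foster and Young, 2006), which draws new strategies at random from a grid.

**Hardness and dimension reduction.** We reduce from the hard games of Rubinstein (2016, 2018). His results already imply lower bounds in two extreme cases: two players, and a sufficiently large constant $\eta$. Theorem 4.1 gives the joint dependence. Its sparse-subset construction is inspired by birthday repetition, as used by Babichenko et al. (2016). Theorem 3.4 uses classical Lyapunov–Schmidt reduction and the algorithm of Renegar (1992).

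## 7 Discussion

Our upper and lower bounds differ by polylogarithmic factors in the exponent, and the joint lower bound is conditional for large $\eta$. In the oracle model, we do not know whether the exponent of $1/\varepsilon$ must grow with $\kappa$. Algorithm 2 uses confidence sets and enumerates the function classes, so a version based only on regression oracles would be valuable. We also leave open Markov games under equilibrium coverage, where selection must be coordinated across states.

## 8 Conclusion

Under ETH for PPAD, finding a KL-regularized Nash equilibrium has complexity $2^{\tilde\Theta(m\eta^2)}$, and stochastic fictitious play with restarts attains it. The same dynamics reach every equilibrium, which yields a $1/n$ offline rate with linear dependence on $m$ and $\eta$.

## Appendix A: Proofs

We use three standard inequalities.

- **Hoeffding's lemma:** $\log\mathbb Ee^Z\le\mathbb EZ+b^2/8$ if $Z$ lies in an interval of length $b$.
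- **Donsker–Varadhan (DV):** $\mathbb E_\nu h\le\mathrm{KL}(\nu\|p)+\log\mathbb E_pe^h$.
- **Pinsker:** $\mathrm{TV}^2\le\mathrm{KL}/2$.

### A.1 Proof of Lemma 3.1

Let $p=\sigma_i(q)$ and $d=\eta(q'-q)$, so that $\sigma_i(q')=pe^d/\mathbb E_pe^d$. Then
$$\mathrm{KL}(\nu\|\sigma_i(q'))=\mathrm{KL}(\nu\|p)-\mathbb E_\nu d+\log\mathbb E_pe^d.\tag{1}$$
By DV, $-\mathbb E_\nu d\le\mathrm{KL}(\nu\|p)+\log\mathbb E_pe^{-d}$. By Hoeffding's lemma, $\log\mathbb E_pe^d+\log\mathbb E_pe^{-d}\le\|d\|_\infty^2$. This proves (a).

For (b), apply (a) with $\nu=\pi_i$, $q=u_i(\cdot,\pi^\star_{-i})$ and $q'=u_i(\cdot,\pi_{-i})$. Here $\sigma_i(q)=\pi_i^\star$, and
$$\|q-q'\|_\infty^2\le\mathrm{TV}(\pi,\pi^\star)^2\le\mathrm{KL}(\pi\|\pi^\star)/2.$$
Sum over $i$ and divide by $\eta$. ∎

### A.2 Proof of Theorem 3.2

Let $Q$ be the law of $(\boldsymbol a^1,\dots,\boldsymbol a^T)$ in Algorithm 1. Let $P$ be the law of $T$ independent draws from $\pi^\star$. Under either law, $q^t$ denotes the same function of the history. Put
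$$q_i^\star=u_i(\cdot,\pi_{-i}^\star),\qquad d_i^t=\eta(q_i^t-q_i^\star).$$

Fix $t\ge1$ and $a\in\mathcal A_i$. Under $P$, $q_i^t(a)$ is an average of $t$ independent $[0,1]$-valued variables with mean $q_i^\star(a)$. Hence, for every real $\theta$,
$$\mathbb E_P\,d_i^t(a)=0,\qquad\mathbb E_P\,e^{\theta d_i^t(a)}\le e^{\theta^2\eta^2/(8t)}.\tag{2}$$

**Step 1: The divergence between the two histories.** By (1),
$$\mathrm{KL}(\pi_i^\star\|\sigma_i(q_i^t))=\log\mathbb E_{\pi_i^\star}e^{d_i^t}-\mathbb E_{\pi_i^\star}d_i^t .$$
For $t\ge1$, Jensen's inequality and (2) bound its $P$-expectation by $\eta^2/(8t)$. For $t=0$, the function $d_i^0$ takes values in $[-\eta,0]$, so Hoeffding's lemma gives the bound $\eta^2/8$. The chain rule now yields
$$\mathrm{KL}(P\|Q)=\sum_{t=0}^{T-1}\sum_i\mathbb E_P\,\mathrm{KL}(\pi_i^\star\|\sigma_i(q_i^t))\le\frac\kappa8(2+\log T).$$

**Step 2: Change of measure.** For any event $E$, data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. Therefore
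$$P(E)\ge\tfrac12\quad\Longrightarrow\quad Q(E)\ge\tfrac14(e^2T)^{-\kappa/4}.\tag{3}$$

**Step 3: The planted output is accurate.** Write $d=d_i^T$ and $D_i=\mathrm{KL}(\hat\pi_i\|\pi_i^\star)$. Then
$$2D_i=2\,\mathbb E_{\hat\pi_i}d-2\log\mathbb E_{\pi_i^\star}e^d\le D_i+\log\mathbb E_{\pi_i^\star}e^{2d}-2\,\mathbb E_{\pi_i^\star}d,$$
by DV for the first term and Jensen's inequality for the second. Another use of Jensen's inequality, with (2), gives $\mathbb E_PD_i\le\eta^2/(2T)$.

Thus $\mathbb E_P\mathrm{KL}(\hat\pi\|\pi^\star)\le\kappa/(2T)$. By Markov's inequality, the event in the theorem has $P$-probability at least $1/2$. Apply (3). ∎

### A.3 Proof of Theorem 3.3

**Lemma A.1.** Let $\pi=\sigma(q)$ be an output of Algorithm 1, and let $f:\mathcal A\to[0,1]$ be given by an oracle. Then $\mathrm{Gap}_i^f(\pi)$ can be estimated within $\varepsilon$, with probability $1-\delta$, in expected time $\mathrm{poly}(m,T,e^\eta,1/\varepsilon,\log(1/\delta))$.

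*Proof.* One value $q_j(a)\in[0,1]$ costs $T$ queries. To sample from $\sigma_j(q_j)$, draw $a\sim\pi_j^{\rm ref}$ and accept it with probability $e^{\eta(q_j(a)-1)}$. This takes at most $e^\eta$ trials in expectation.

From the definitions,
$$\mathrm{Gap}_i^f(\pi)=\Phi_i(f(\cdot,\pi_{-i}))-\Phi_i(q_i)+\mathbb E_\pi[q_i(a_i)-f(\boldsymbol a)].$$
The last term is the mean of a bounded variable that we can sample. For the other two, write
$$\Phi_i(v)=\eta^{-1}\log\big(1+\eta\,\mathbb E_{\pi_i^{\rm ref}}\psi(v)\big),\qquad\psi(y)=(e^{\eta y}-1)/\eta.$$
On $[0,1]$, $\psi$ is $e^\eta$-Lipschitz with values in $[0,e^\eta]$. The map $y\mapsto\eta^{-1}\log(1+\eta y)$ is 1-Lipschitz for $y\geq0$.

Estimate the mean of $\psi(v)$ from reference samples. When $v=f(\cdot,\pi_{-i})$, estimate $v$ at each sampled action within $\varepsilon e^{-\eta}/6$, using draws from $\pi_{-i}$. Hoeffding's inequality and a union bound give the stated cost. ∎

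By Lemma 3.1(b) and the choice of $T$, the event of Theorem 3.2 implies $\mathrm{Gap}(\hat\pi)\le\varepsilon/2$. It occurs in some run with probability at least $1-\delta/2$.

Estimate all total gaps within $\varepsilon/4$, with overall failure probability $\delta/2$. The selected output then has gap at most $\varepsilon$. Each run uses the rejection sampler above. Since $e^\eta\le e^{1+\kappa}$, the time bound follows. ∎

### A.4 Proof of Theorem 3.4

We use the following result of Renegar (1992). Feasibility of $s$ polynomial inequalities of degree at most $d\geq2$ in $k$ real variables, with $b$-bit integer coefficients, is decidable in $b^{O(1)}(sd)^{O(k)}$ bit operations.

In this subsection, unmarked norms are sup norms and their induced operator norms. Set
$$R=\frac1{10m(1+\eta)},\qquad K=\frac{48}{R^2},\qquad r=\frac1{2K^2},\qquad\beta=\frac1{16K^5}.$$

**Step 1: Warm start.** Fix an equilibrium $\sigma(q^\star)$, with $q^\star$ as in Appendix A.2. Run Algorithm 1 with $T=\lceil\beta^{-2}\log(4\ell)\rceil$, and write $\bar q=q^T$. Under $P$, Hoeffding's inequality and a union bound give $\|\bar q-q^\star\|\le\beta$ with probability at least $1/2$. By (3), an actual run achieves this with probability at least $\frac14(e^2T)^{-\kappa/4}$. Steps 2–5 assume this event.

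**Step 2: An analytic fixed-point map.** Let $\bar\pi=\sigma(\bar q)$, and define
$$F_i(w)=u_i\big(\cdot,\sigma(\bar q+w)_{-i}\big)-\bar q_i .$$
The point $w^\star=q^\star-\bar q$ is fixed by $F$, and $\|w^\star\|\le\beta$. For real $w$, Lemma 3.1(a) gives
$$\mathrm{Gap}(\sigma(\bar q+w))\le m\eta\,\|F(w)-w\|^2.\tag{4}$$

The map $F$ extends holomorphically to complex $w$ with $\|w\|\le R$. Indeed, with $t=1/(10m)$, we have $|\mathbb E_{\bar\pi_j}e^{\eta w_j}|\ge2-e^t\ge e^{-2t}$. So each vector $\bar\pi_je^{\eta w_j}/\mathbb E_{\bar\pi_j}e^{\eta w_j}$ has $\ell_1$ norm at most $e^{3t}$, and $\|F(w)\|\le e^{0.3}+1\le3$.

Cauchy's estimates give $\|DF(w)\|\le K$ and $\|D^2F(w)\|\le K$ for $\|w\|\le R/2$. In particular, $\|F(0)\|\le(K+1)\beta$.

**Step 3: Few expanding directions.** The Jacobian $J=DF(0)$ is
$$(Jw)_i(a_i)=\eta\,\mathrm{Cov}_{\boldsymbol a_{-i}\sim\bar\pi_{-i}}\Big(u_i(a_i,\boldsymbol a_{-i}),\ \sum_{j\ne i}w_j(a_j)\Big).$$
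Use the Hilbert norm $\|w\|_2^2=\sum_j\mathbb E_{\bar\pi_j}w_j^2\le m\|w\|^2$. Independence and Cauchy–Schwarz give
$$|(Jw)_i(a_i)|\le\tfrac\eta2\|w\|_2 .$$
Each row of $J$ is therefore a functional of norm at most $\eta/2$. Summing the squared row norms with weights $\bar\pi_i(a_i)$ gives $\|J\|_{\rm HS}^2\le\kappa/4$.

Let $k=\min\{\lceil\kappa\rceil,\sum_i|\mathcal A_i|\}$. Let $V$ give the coordinates along the top $k$ right singular vectors, and put $U=JV^*$. Then $G=J-UV=J(I-V^*V)$ satisfies $\|G\|_{2\to2}\le1/2$ and $\|G\|_{2\to\infty}\le\eta/2$.

We only need $\|G\|_{2\to2}\le3/4$, so an approximate singular value decomposition suffices. The operator
$$B=(I-J+UV)^{-1}=I+G(I-G)^{-1}$$
then has $\|B\|\le1+2\sqrt\kappa$. Also $\|V\|\le\sqrt m$ and $\|U\|\le\eta\sqrt k/2$. All three bounds are below $K/4$.

Round $U$ and $V$ so that $U$, $V$ and $UV$ each move by at most $1/K$, and redefine $B=(I-J+UV)^{-1}$. In time $\mathrm{poly}(\ell,K)$ we obtain rational $U,V$ with
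$$\|U\|,\ \|V\|,\ \|B\|\le K.$$

**Step 4: Reduction to $k$ equations.** For $z\in\mathbb C^k$ with $\|z\|\le2K\beta$, define
$$\Psi_z(w)=B\big(F(w)-Jw+Uz\big).$$
On the ball $\|w\|\le r$, its Lipschitz constant is at most $K\cdot Kr=1/2$. Moreover,
$$\|\Psi_z(0)\|\le K\big((K+1)\beta+2K^2\beta\big)\le r/3.$$
So $\Psi_z$ has a unique fixed point $w(z)$ in the ball. As a uniform limit of iterates, $w(z)$ is holomorphic in $z$ and real for real $z$. Rearranging the fixed-point equation gives
$$F(w(z))-w(z)=U\big(Vw(z)-z\big).\tag{5}$$

For $z^\star=Vw^\star$, substitution shows that $w(z^\star)=w^\star$, and $\|z^\star\|\le K\beta$. Hence
$$g(\zeta)=Vw(K\beta\zeta)-K\beta\zeta$$
has a zero in $[-1,1]^k$. It also satisfies $\|g\|\le Kr+2K\beta\le1$ on the complex polydisc of radius 2.

**Step 5: Solving the reduced system.** By Cauchy's estimates, the Taylor coefficients of $g$ satisfy $\|c_\alpha\|\le2^{-|\alpha|}$, and $g$ is 1-Lipschitz on the unit polydisc.

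Interpolate $g$ at all $k$-tuples of $D$-th roots of unity, with degree below $D$ in each variable. The coefficient of $\zeta^\alpha$ in the interpolant is the real vector $\sum_{\alpha'\equiv\alpha\ ({\rm mod}\ D)}c_{\alpha'}$. On the unit polydisc, the error is therefore at most
$$2\sum_{\max_j\alpha_j\ge D}2^{-|\alpha|}\le2k\,2^{k-D}.$$

Take a power of two $\tau\in[\varepsilon/(20K^2),\varepsilon/(10K^2)]$, and choose $D=O(k+\log(1/\tau))$ so that this error is at most $\tau/2$. A value of $g$ can be computed to $b$ bits in time $\mathrm{poly}(\ell,K,b)$ by iterating the contraction. A discrete Fourier transform then gives the coefficients within $\tau/(2D^k)$.

We obtain a polynomial map $h$ with dyadic coefficients and $\|h-g\|\le\tau$ on $[-1,1]^k$. The system $\|h(\zeta)\|\le\tau$, $\zeta\in[-1,1]^k$, is feasible. Coordinate bisection with Renegar's algorithm finds a point $\hat\zeta$ of the cube within $\tau$ of a solution. Thus $\|g(\hat\zeta)\|\le3\tau$.

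Let $\hat w$ be a rational vector within $\tau$ of $w(K\beta\hat\zeta)$. By (5),
$$\|F(\hat w)-\hat w\|\le3K\tau+(K+1)\tau\le5K\tau.$$
By (4), $\mathrm{Gap}(\sigma(\bar q+\hat w))\le25K^3\tau^2\le\varepsilon/2$.

**Step 6: Total cost.** After a good warm start, Steps 2–5 take $(kD)^{O(k)}\mathrm{poly}(\ell,K)$ bit operations. Stop every attempt at this budget. Evaluate the gap of its output within $\varepsilon/4$ from the tables, and accept if the estimate is at most $3\varepsilon/4$.

Sampling in Algorithm 1 with $\mathrm{poly}(\ell,K)$ bits of precision preserves at least half of the success probability bound in Step 1. The expected number of attempts is then $O((e^2T)^{\kappa/4})$.

Since $m\le\log_2\ell$ and $\eta\le\sqrt\kappa$, the quantities $K,T,D$ are polynomial in $(2+\kappa)\log(\ell/\varepsilon)$. This gives the first bound. The second follows from $(\log y)^a\le a^ay$ for $a,y\ge1$. ∎

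### A.5 Proof of Theorem 4.1

Consider a game with $N$ vertices, actions $\{0,1\}$ and payoffs in $[0,1]$. For a mixed profile $x\in[0,1]^N$, let $\Delta_v(x)\in[-1,1]$ be the advantage of action 1 at vertex $v$. The regret of $v$ is $(1-x_v)\Delta_v^++x_v\Delta_v^-$. An $\varepsilon_0$-NE has every regret at most $\varepsilon_0$.

There is a rational constant $\varepsilon_0\in(0,1)$ for which the following are known.

- **(F1)** Finding an $\varepsilon_0$-NE requires $2^{\Omega(N)}$ payoff queries, even with randomization (Rubinstein, 2016, Corollary 1.9).
- **(F2)** Under ETH for PPAD, finding an $\varepsilon_0$-NE of a degree-three polymatrix game requires time $2^{\tilde\Omega(N)}$. This is the quasilinear reduction of Rubinstein (2018); see Babichenko et al. (2016, discussion after Conjecture 1 and proof of Theorem 2). It does not need the PCP conjecture for PPAD.

Set $\lambda=4/\varepsilon_0$ and $c=\varepsilon_0^2/8$. In each construction below, $\pi$ is a profile with gap at most $\varepsilon$, and $\pi_i^+=\sigma_i(u_i(\cdot,\pi_{-i}))$. Since $\mathrm{KL}(\pi\|\pi^+)=\eta\,\mathrm{Gap}(\pi)$,
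$$\tau:=\mathrm{TV}(\pi,\pi^+)\le\sqrt{\eta\varepsilon/2}\le\min\{\varepsilon_0/4,\ \eta^{-3/2}\}.\tag{6}$$
Unused players receive constant payoffs and affect nobody.

#### Construction 1: Committees

Suppose $g$ is odd, $gN\le m$ and $g\eta^2\ge\lambda^2$. Give each vertex a committee of $g$ two-action players with uniform references. A member of committee $v$ receives the payoff of $v$, evaluated at the member's own action and the majority actions of the other committees.

Let $x_v$ be the probability under $\pi$ that committee $v$ has majority 1. The majorities are independent, so each member's advantage is $\Delta=\Delta_v(x)$. Under $\pi^+$, members independently choose the better action with probability $\theta=1/(1+e^{-\eta|\Delta|})$.

By the Chernoff bound, their majority is the worse action with probability at most
$$\big(2\sqrt{\theta(1-\theta)}\big)^g=\cosh(\eta\Delta/2)^{-g}\le(1+\lambda^2\Delta^2/8)^{-1}.$$
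The regret of $v$ at $x$ is therefore at most
$$\frac{|\Delta|}{1+\lambda^2\Delta^2/8}+\tau\le\frac{\sqrt2}\lambda+\frac{\varepsilon_0}4<\frac34\varepsilon_0 .$$

**Proof of (a).** For $\eta\le1$, take the least odd $g\ge\lambda^2/\eta^2$ and set $N=\lfloor m/g\rfloor=\Omega(\kappa)$. One query to the committee game costs at most one query to the original game. Apply (F1). ∎

#### Construction 2: Sparse activations

Now suppose the original game is polymatrix of degree three, so that
$$\Delta_v(x)=b_v+\sum_{v'}W_{vv'}x_{v'},\qquad|b_v|\le1,\quad|W_{vv'}|\le2,$$
with $W$ supported on the edges. Assume $2\le m<2N$ and $\kappa\ge C_0N\log^4N$, for a large constant $C_0$. Every $o(1)$ below is uniform as $N\to\infty$.

Partition the vertices into $\lfloor m/2\rfloor$ blocks of size at most $B=\lceil N/\lfloor m/2\rfloor\rceil\le6N/m$. Put $L=\lceil\log N\rceil$ and $s=L\lceil\sqrt B\rceil$.

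Each block has an $X$-player and a $Y$-player. An action is a subset $S$ of the block with $|S|\le s$. Its reference probability is proportional to $s^{-|S|}$. Let $X$ and $Y$ be the unions of the sets chosen by the two kinds of players. Define the scores
$$\phi^X(S,Y)=-s\min\{|S\cap Y|,L\},$$
$$\phi^Y(S,X)=-\lambda\sum_{v\in S}b_v-\lambda s\,\mathrm{clip}_{[-6L,6L]}\Big(\sum_{v\in S}\sum_{v'\in X}W_{vv'}\Big).$$

Both scores have absolute value at most $7\lambda sL=O(L^2\sqrt{N/m})$. This is at most $\eta/2$ when $C_0$ is large. So the payoffs $\frac12+\phi/\eta$ lie in $[0,1]$, and $\eta\geq s\to\infty$.

Payoffs are computable in polynomial time. To sample the reference, include each vertex independently with probability $1/(s+1)$ and reject oversized sets. Rejection has probability at most $B/s^2=o(1)$.

For every player,
$$\pi_i^+(S)\propto s^{-|S|}\exp\big(\mathbb E_\pi\phi(S,\cdot)\big).\tag{7}$$
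By (6), replacing $\mathbb E_\pi$ by $\mathbb E_{\pi^+}$ changes the exponent by at most $\eta\tau=o(1)$.

Call a random set $Z$ *$\alpha$-sparse* if $\Pr(I\subseteq Z)\le(\alpha/s)^{|I|}$ for every set $I$. A union of independent $\alpha$-sparse sets in disjoint blocks is $\alpha$-sparse. We need two observations, both for constant $\alpha$.

**(O1)** *If $Z$ is $\alpha$-sparse, $|H|\le3s$ and $M=|H\cap Z|$, then $s\,\mathbb E[M\mathbf 1\{M>L\}]=o(1)$.*

Indeed, $\Pr(M\ge j)\le\binom{3s}j(\alpha/s)^j\le(3\alpha)^j/j!$. The sum $\sum_{j>L}j(3\alpha)^j/j!$ is $N^{-\omega(1)}$, while $s\le\mathrm{poly}(N)$.

**(O2)** *Suppose a player's distribution satisfies $\nu(S)\propto e^{\pm o(1)}\prod_{v\in S}(y_v/s)$, with $0<y_v\le\alpha$. Then it is $2\alpha$-sparse, and $s\,\nu(v\in S)=(1+o(1))y_v$.*

For nonempty $I\subseteq S$ we have $\nu(S)\le e^{o(1)}(\alpha/s)^{|I|}\nu(S\setminus I)$. Summing over $S\supseteq I$ gives sparsity. The same pairing with $I=\{v\}$ gives
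$$\nu(v\in S)=e^{\pm o(1)}\,\frac{y_v}s\,\nu(v\notin S,\ |S|<s).$$
The last probability is $1-o(1)$, because $\nu(v\in S)\le2\alpha/s$ and $\nu(|S|=s)\le2\alpha B/s^2$.

**Step 1: $X$ is sparse.** The score $\phi^X$ is nonincreasing in $S$. By (7), every $X$-player satisfies $\pi_i^+(S)\le s^{-|I|}\pi_i^+(S\setminus I)$ for $I\subseteq S$, whatever $\pi$ is. So $X$ is 1-sparse under $\pi^+$. Define
$$x_v=s\,\pi^+(v\in X)\in[0,1].$$

**Step 2: $Y$ encodes the advantages.** Fix an action $S$ of a $Y$-player. Its neighborhood $H$ has at most $3s$ vertices, and the sum inside the clip has absolute value at most $6|H\cap X|$. By (O1), removing the clip changes $\mathbb E_{\pi^+}\phi^Y$ by $o(1)$. Hence, uniformly in $S$,
$$\mathbb E_\pi\phi^Y(S,X)=-\lambda\sum_{v\in S}\Delta_v(x)+o(1).$$
By (O2), $Y$ is $2e^\lambda$-sparse under $\pi^+$, and
$$s\,\pi^+(v\in Y)=(1+o(1))e^{-\lambda\Delta_v(x)}.$$

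**Step 3: $X$ responds.** We can now apply (O1) to $Y$, which gives
$$\mathbb E_\pi\phi^X(S,Y)=-\sum_{v\in S}s\,\pi^+(v\in Y)+o(1).$$
By (O2) and Step 2,
$$x_v=\exp\big(-e^{-\lambda\Delta_v(x)}\big)+o(1).$$
For either sign of $\Delta_v$, the worse action thus has probability at most $e^{-\lambda|\Delta_v|}+o(1)$. So every regret is at most $1/\lambda+o(1)$.

**Step 4: Decoding.** By (6), $s\,\pi(v\in X)$ is within $s\tau=o(1)$ of $x_v$. Polynomially many samples from $\pi$ therefore estimate every $x_v$ within $o(1)$, with high probability. Truncate the estimates to $[0,1]$. Since the degree is bounded, they form an $\varepsilon_0$-NE.

**Proof of (b).** Given an instance from (F2), choose $\kappa=\Theta(N\log^4N)$ with a large enough constant, and take $m=m(\kappa)$. Let $\eta=\sqrt{\kappa/m}$, rounded up to a rational.

If $m<2N$, use Construction 2. Otherwise use Construction 1 with the largest odd $g\le m/N$. Then $g\eta^2\ge\kappa/(3N)\ge\lambda^2$, and $x$ can again be estimated by sampling.

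Both reductions take $\mathrm{poly}(N)$ time and $\mathrm{poly}(N)$ calls to the output sampler. So (F2) gives the bound $2^{\tilde\Omega(N)}=2^{\tilde\Omega(\kappa)}$. ∎

**Proof of (c).** We may assume $\gamma<1/2$. For $m=2$, Construction 2 has $\eta=\Theta(\sqrt N\log^2N)$ and at most $(N+1)^s=2^{O(\eta)}$ actions per player.

Duplicate actions, splitting their reference mass, until $\log\ell$ just exceeds $\eta^{2/(1+2\gamma)}$. Then $\eta\le(\log\ell)^{1/2+\gamma}$. By data processing, merging the copies does not increase the gap of a solution. A $\mathrm{poly}(\ell/\varepsilon)$ algorithm would thus solve the original instance in time $2^{N^{1-\Omega(1)}}$, contradicting (F2). ∎

### A.6 Proof of Theorem 5.1

**Step 1: Regression.** Fix $f\in\mathcal Q_i$ and put $h=f-r_i^\star$. A sample with noise $\xi$ contributes $Z=h^2-2h\xi$ to $L_i(f)-L_i(r_i^\star)$. Sub-Gaussianity and $|h|\le1$ give
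$$\mathbb Ee^{-Z/4}\le\mathbb E_\mu e^{-h^2/8}\le e^{-\mathbb E_\mu h^2/9}.$$
By Markov's inequality and a union bound, with probability $1-\delta$, all $i$ and $f$ satisfy
$$L_i(f)-L_i(r_i^\star)\ge\tfrac49n\,\mathbb E_\mu(f-r_i^\star)^2-4\iota.$$
Fix any first half of the data for which this holds. Then $r_i^\star\in\mathcal V_i$, and $\mathbb E_\mu(f-r_i^\star)^2\le18\iota/n$ for every $f\in\mathcal V_i$.

Apply the definition of $C(\nu)$ to the deviation that picks the worst action at each context. For every $f\in\mathcal V_i$, this gives
$$\mathbb E_{x\sim\rho}\max_{a_i}\mathbb E_{\nu_{-i}}(f-r_i^\star)^2\le18\,C(\nu)\,\iota/n.\tag{8}$$

**Step 2: Part (a).** At each context, the output has expected gap at most $2m\eta/n$ in the estimated game, counting the failure event. By Lemma 3.1(a), its true gap is at most twice its gap in the estimated game, plus
$$\eta\sum_i\|(\hat r_i-r_i^\star)(x,\cdot,\hat\pi_{-i})\|_\infty^2.$$
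Every output satisfies $\hat\pi_j\le e^\eta\pi_j^{\rm ref}$. Jensen's inequality and (8) with $\nu=\pi^{\rm ref}$ bound the expectation of the last display by $18m\eta e^{\eta(m-1)}C_{\rm uni}\iota/n$. Adding $4m\eta/n$ proves (a).

**Step 3: One call to Select.** Define
$$e_i(x,f)=\|(f-r_i^\star)(x,\cdot,\pi_{-i}^\star)\|_\infty^2.$$
By (8), $\mathbb E_xe_i(x,f)\le18C^\star\iota/n$ for $f\in\mathcal V_i$.

The true game is among those that Select runs. By Theorem 3.2, with probability at least $1-1/(2n)$, its list contains a profile $\pi$ with $\mathrm{KL}(\pi\|\pi^\star(\cdot|x))\le\kappa/T$. For this profile, Pinsker's inequality gives
$$\|f(x,\cdot,\pi_{-i})-r_i^\star(x,\cdot,\pi_{-i}^\star)\|_\infty^2\le\kappa/T+2e_i(x,f).$$
Lemma 3.1(a) then yields
$$\sum_i\mathbb E_{f\sim w_i}\mathrm{Gap}_i^{f(x,\cdot)}(\pi)\le\frac{(2+\kappa)m\eta}T+2\eta\sum_i\mathbb E_{f\sim w_i}e_i(x,f).$$

The first term is at most $m\eta/n$. Estimation error and the failure events each add at most $m\eta/n$ to the expected minimum found by Select. Since $w^t$ is independent of $x_{n+t}$,
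$$\mathbb E\sum_i\langle w_i^t,\hat g_i^t\rangle\le\frac{m\eta\,(36C^\star\iota+3)}n.\tag{9}$$

**Step 4: Exponential weights.** We have $e^y\le1+2y$ on $[0,1]$. So in round $t$, the logarithm of the potential $\sum_f\exp(\sum_{t'<t}\hat g_i^{t'}(f)/\eta)$ grows by at most $2\langle w_i^t,\hat g_i^t\rangle/\eta$. Keeping only the term $f=r_i^\star$ gives
$$\sum_{t=1}^n\hat g_i^t(r_i^\star)\le2\sum_{t=1}^n\langle w_i^t,\hat g_i^t\rangle+\eta\log|\mathcal Q|.\tag{10}$$

The profile selected in round $t$ has expected true gap at most $\mathbb E\sum_i\hat g_i^t(r_i^\star)+2m\eta/n$. Because $x_{n+t}$ is a fresh draw from $\rho$, this also bounds the expected $\mathrm{Gap}_{\rm NE}$ of the policy $\mathrm{Select}(\cdot,w^t)$. Averaging over $t$ and using (9) and (10),
$$\mathbb E\,\mathrm{Gap}_{\rm NE}(\hat\pi)\le\frac{m\eta\,(72C^\star\iota+6+\log|\mathcal Q|+2)}n\le\frac{81\,m\eta\,C^\star\iota}n .$$
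The running times follow from Theorem 3.3 and Lemma A.1. ∎
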